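# On the Optimal Settling Time of Extremum Seeking of High-Dimensional Nonlinear Static Maps under Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking (ES) without a predictor tolerates any known constant delay if its gain is lowered. We determine, in high dimension, how much of this slowdown is unavoidable. We consider the non-quadratic maps of Li, Zhu and Su, with $n$ inputs, one-point concavity constant $\mu$, gradient growth constant $L_1$ and Hessian bound $q_2$. The delay varies in $[D,D+\bar d]$. Up to absolute constants, the least worst-case time in which a deterministic causal controller reduces the error from $\sigma_0$ to $r$ is
$$(D+n\bar d)\,\min\Big\{\frac{L_1^2}{\mu^2},\frac{\sqrt{L_1q_2}}{\mu}\Big\}\,\ln\frac{\sigma_0}{r}.$$
This holds when $L_1/\mu$ and $\sigma_0/r$ exceed an absolute constant, the disturbance is small, the map may be non-quadratic down to the scale $r$, and $n$ exceeds a polynomial in $L_1/\mu$ times a logarithmic factor. The lower bound covers every predictor. For $D\ge\bar d$, its term in $D$ also holds for randomized controllers. If, in addition, $\bar d/D$ is polynomially small, predictor-free gradient ES attains the bound whenever $q_2$ is comparable to $L_1$ or is at least $L_1^3/\mu^2$.

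## 1. Introduction

Extremum seeking (ES) drives the input of an unknown map to an optimizer using only measured values of the map. Its stability theory goes back to [2] and now includes non-local results [3], sampled-data schemes [4] and constructive estimates for non-quadratic maps [5].

A delay in the loop makes every measurement out of date when it arrives. The literature responds in two ways.

- Predictor-based designs compensate for the delay [6, 7]. They rely mainly on a quadratic model of the map.
- Predictor-free designs keep the gradient loop and make it slow enough to remain stable [8, 9].

Li, Zhu and Su [1] extended the second approach to non-quadratic maps and delays in $[D,D+\bar d]$, in order to decide when a predictor is unnecessary. For small $\bar d$, their linear matrix inequalities (LMIs) certify practical stability for any $D$. The certified decay rate is below $\mu^2/(L_1^2D)$ (see Section 5.1), and the dither period exceeds $2^{n+1}\bar d$. These are sufficient conditions for one controller. How much faster could any other controller be on the same maps?

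We answer this question up to absolute constants for ill-conditioned maps in high dimension, under conditions (4)–(6) below. Theorem 1 gives a lower bound for all deterministic causal controllers, and its term in $D$ for randomized ones when $D\ge\bar d$. Theorem 2 matches it with sampled-data controllers. Theorem 3 shows that, for polynomially small $\bar d/D$, the predictor-free loop is within a factor $O(\sqrt{q_2/L_1})$ of the optimum.

The closest lower bounds come from optimization.

- Guille-Escuret et al. [10] proved that gradient descent is optimal among sequential first-order methods when only $\mu$ and $L_1$ are given. Their hard functions have no uniform Hessian bound and equal one isotropic quadratic outside tiny balls. One batch of function values locates the optimum, so these functions do not obstruct ES.
- Hinder, Sidford and Sohoni [11] treated the larger class of strongly quasar-convex functions. Their method yields the factor $\sqrt{L_1q_2}/\mu$, and our momentum controller adapts it. Their lower bound concerns that larger class and sequential deterministic gradient methods, and it has no logarithmic factor.
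- Other lower bounds concern Polyak–Łojasiewicz functions [12], or count exact function values for convex [13] and general smooth nonconvex [14] objectives.

An ES controller can take about $D/\bar d$ measurements during one delay, which may be far more than $n$. A hard map must withstand all of them while respecting $\mu$, $L_1$ and $q_2$ together. Our main contribution is such a map. It modifies Nemirovski's function for parallel optimization [15]. We also borrow smoothing by infimal convolution [16], the resisting oracle [17], and the hiding of a chain in random directions [15, 18].

**Notation.** $|\cdot|$ is the Euclidean or spectral norm and $|\cdot|_\infty$ is the maximum norm. The standard basis vectors are $e_l$, and $\mathbf 1=(1,\dots,1)^\top$. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants.

## 2. Extremum Seeking with Arbitrary Controllers

As in [1], the input $\theta(t)\in\mathbb R^n$ produces the measurement
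$$y(t)=q\big(\theta(t-h(t))\big)+\nu(t),\qquad D\le h(t)\le D+\bar d,\qquad |\nu(t)|\le\nu^*, \tag{1}$$
for $t\ge D+\bar d$. The constants $D\ge0$, $\bar d>0$ and $\nu^*\ge0$ are known. The measurable functions $h$ and $\nu$ are unknown.

**Assumption 1.** The map $q$ belongs to $C^2(\mathbb R^n)$. There is $\theta^*$ with $|\theta^*|\le\sigma_0$ and $|q(\theta^*)|\le q_0$ such that
$$\nabla q(\theta^*+\Delta)^\top\Delta\le-\mu|\Delta|^2\qquad\text{for all }\Delta\in\mathbb R^n .$$

**Assumption 2.** For all $\Delta\in\mathbb R^n$,
$$|\nabla q(\theta^*+\Delta)|\le L_1|\Delta|,\qquad |\nabla^2q(\theta^*+\Delta)|\le q_2,\qquad |\nabla^2q(\theta^*+\Delta)-\nabla^2q(\theta^*)|\le L_2|\Delta|.$$

These are Assumptions 3–4 of [1], with non-strict inequalities and imposed on all of $\mathbb R^n$. The bounds on $|q|$ and $|\nabla q|$ used there follow on every bounded region. All constants are known, and $0<\mu\le L_1\le q_2$. Put
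$$\kappa_1=\frac{L_1}{\mu},\qquad \kappa_2=\frac{q_2}{\mu},\qquad \mathcal K=\min\{\kappa_1^2,\sqrt{\kappa_1\kappa_2}\}\ \ge\kappa_1 . \tag{2}$$

A *controller* is any measurable rule that determines $\theta(t)$ and an estimate $\hat\theta(t)$ from the measurements received before time $t$. A *randomized* controller may also use a random seed. There is no restriction on memory, amplitude or bandwidth.

Let $\tilde\theta=\hat\theta-\theta^*$ and fix an accuracy $r\in(0,\sigma_0]$. A deterministic controller *settles in time* $t_s$ if $|\tilde\theta(t)|\le r$ for all $t\ge t_s$ and all admissible $q$, $h$ and $\nu$. Let $t^*$ be the infimum of $t_s$ over all deterministic controllers.

The lower bound uses no disturbance and one fixed delay, the sawtooth
$$h(t)=t-m\bar d,\qquad t\in[D+m\bar d,\;D+(m+1)\bar d),\quad m=0,1,\dots \tag{3}$$
Under (3), the controller receives one value of $q$ every $\bar d$ time units, and each value is $D$ time units late.

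**Theorem 1.** *There are absolute constants $c_*,C_*>0$ with the following property. Suppose that*
$$\kappa_1\ge C_*,\qquad \frac{q_2}{L_2}\le r\le\frac{\sigma_0}{C_*}, \tag{4}$$
$$n\ \ge\ C_*\,\frac{\mathcal K^3}{\kappa_1^2}\,\ln\Big(\frac{\sigma_0}{r}\Big(n+\frac D{\bar d}\Big)\Big). \tag{5}$$
*Let $\nu\equiv0$ and let $h$ be given by (3).*

*(i) There is a time $t_1\ge c_*(D+n\bar d)\,\mathcal K\ln(\sigma_0/r)$ such that every deterministic controller has $|\tilde\theta(t_1)|\ge2r$ on some $C^\infty$ map satisfying Assumptions 1–2.*

*(ii) If $D\ge\bar d$, there is a time $t_2\ge c_*D\,\mathcal K\ln(\sigma_0/r)$ such that every randomized controller has $|\tilde\theta(t_2)|\ge2r$ with probability at least $1/2$ on some such map.*

*Proof.* See Appendix A.

**Remark 1.** The factor $\mathcal K^3/\kappa_1^2$ in (5) equals $\kappa_1$ when $q_2=L_1$ and never exceeds $\kappa_1^4$. For fixed $\kappa_1$, the ratio $D/\bar d$ may therefore be exponentially large in $n$. The condition $r\ge q_2/L_2$ lets the Hessian change by order $q_2$ within distance $r$ of $\theta^*$. The constants $c_*$ and $C_*$ have not been optimized.

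## 3. Extremum Seeking in the Sampled-Data Case

For the upper bounds we assume
$$\nu^*\le\frac{\mu r^2}{400\,n\kappa_2}, \tag{6}$$
and use the dither amplitude $a=r/(10\kappa_2\sqrt n)$.

If $\theta\equiv x$ on $[t_0,t_0+2\bar d)$, then $\hat q(x):=y(t_0+D+\tfrac32\bar d)$ is within $\nu^*$ of $q(x)$ for every admissible delay. Hence any $m$ points chosen in advance can be evaluated in time $D+2m\bar d$. Define
$$\hat g(x)=\sum_{l=1}^n\frac{\hat q(x+ae_l)-\hat q(x-ae_l)}{2a}\,e_l .$$
If each value has error at most $\bar\nu:=\mu r^2/(200n\kappa_2)$, Taylor's formula gives
$$|\hat g(x)-\nabla q(x)|\le\sqrt n\Big(\frac{q_2a}{2}+\frac{\bar\nu}{a}\Big)=\frac{\mu r}{10}=:\bar e. \tag{7}$$

The *gradient controller* starts from $x=0$, reports $\hat\theta=x$, and repeats the step of [10]:
$$x^+=x+\frac{\mu}{L_1^2}\,\hat g(x). \tag{8}$$

The *momentum controller* is the accelerated method of [11, 19], with its line search performed in a single batch. Put
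$$\gamma=\frac1{2\sqrt{\kappa_1\kappa_2}},\qquad \eta=\frac1{8\kappa_2},\qquad p=\Big\lceil8\kappa_2\ln\frac{16\kappa_2\sigma_0}{r}\Big\rceil .$$
It starts from $x=z=0$ and reports $\hat\theta=z$. In each step it evaluates $z$ and the points $z+(1-\eta)^l(x-z)$, $l=0,\dots,p$. It selects the point $w$ with the largest measured value and sets
$$x^+=w+\frac1{q_2}\hat g(w),\qquad z^+=(1-\gamma)z+\gamma w+\frac\gamma\mu\hat g(w). \tag{9}$$

**Theorem 2.** *Under Assumptions 1–2 and (6), in every dimension, the controllers (8) and (9) settle in the respective times*
$$(D+4n\bar d)\Big\lceil2\kappa_1^2\ln\frac{2\sigma_0}r\Big\rceil,\qquad \big(2D+(4n+2p+4)\bar d\big)\Big\lceil8\sqrt{\kappa_1\kappa_2}\ln\frac{2\sigma_0}r\Big\rceil .$$
*If (4) and (5) also hold, then*
$$t^*\asymp(D+n\bar d)\,\mathcal K\,\ln\frac{\sigma_0}{r}. \tag{10}$$

*Proof.* See Appendix B.

## 4. Extremum Seeking in the Predictor-Free Case

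Consider the loop of [1],
$$\theta(t)=\hat\theta(t)+S(t),\qquad \dot{\hat\theta}(t)=kM(t-D)\,y(t), \tag{11}$$
with $\hat\theta=0$ on $[0,D+\bar d]$. We keep the idea of [1] of switching the demodulator off after each jump of the dither, but perturb one coordinate at a time.

Divide the period $\varepsilon=4n\bar d$ into $2n$ half-open slots of length $2\bar d$, starting at $t=0$. On successive slots, $S$ equals $ae_1,-ae_1,\dots,ae_n,-ae_n$. Set $M=0$ on the first half of each slot and $M=2nS/a^2$ on the second half. Then
$$M(t-D)\ne0\quad\Longrightarrow\quad S(t-h(t))=S(t-D). \tag{12}$$
Put $\mathcal K_0=\min\{\kappa_1^2,\kappa_2\}$ and $Y=q_0+5L_1\sigma_0^2$.

**Theorem 3.** *Suppose that Assumptions 1–2 and (6) hold, and that*
$$\frac D{\bar d}\ \ge\ 14400\,n^{7/2}\kappa_2^2\,\frac{\sigma_0Y}{\mu r^3}. \tag{13}$$
*Then the loop (11) with $k=1/(20\mu D\mathcal K_0)$ satisfies*
$$|\tilde\theta(t)|\le\tfrac65\sigma_0e^{-\delta(t-D)}+\tfrac r2\quad\text{for }t\ge D,\qquad \delta=\frac1{100\,D\,\mathcal K_0}. \tag{14}$$

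*Proof.* See Appendix C.

**Remark 2.** Conditions (5) and (13) are compatible. If (13) is an equality and the data other than $n$ and $\bar d$ are fixed, the right side of (5) grows only like $\ln n$.

When Theorems 1 and 3 both apply, no controller is faster than (11) in the worst case by more than a constant times
$$\mathcal K_0/\mathcal K\le\min\{\sqrt{q_2/L_1},\sqrt{\kappa_1}\}.$$
Moreover, $\mathcal K_0=\mathcal K$ if $q_2\ge\kappa_1^2L_1$.

## 5. Examples

### 5.1. Three ranges of the Hessian bound

In the notation of [1, Theorem 2], the principal minors of orders one and two of the LMI $\Omega_0<0$ give
$$\delta<k\mu,\qquad k^2D^2R<\lambda_1<Q/L_1^2,\qquad k^2L_1^2P^2<(2k\mu P-Q)R .$$
Hence $k^4D^2L_1^4P^2<(2k\mu P-Q)Q\le k^2\mu^2P^2$. It follows that $kD<\mu/L_1^2$ and $\delta<1/(\kappa_1^2D)$.

Table 1 compares this with our results when Theorems 1 and 3 both apply.

**Table 1.** Order of the settling time, in units of $D\ln(\sigma_0/r)$.

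| | $q_2=L_1$ | $q_2=\kappa_1L_1$ | $q_2\ge\kappa_1^2L_1$ |
|---|---|---|---|
| Best that the LMIs of [1] can certify | $\kappa_1^2$ | $\kappa_1^2$ | $\kappa_1^2$ |
| Predictor-free guarantee (Theorem 3) | $\kappa_1$ | $\kappa_1^2$ | $\kappa_1^2$ |
| Optimum over all controllers | $\kappa_1$ | $\kappa_1^{3/2}$ | $\kappa_1^2$ |

### 5.2. Quadratic maps and low dimension

Let $\nu^*=0$. A quadratic map is determined by $(n+1)(n+2)/2$ values, so it can be optimized exactly in time $D+(n+1)(n+2)\bar d$. The delay is paid only once. The factor multiplying $D$ in (10) is therefore caused by the map being non-quadratic.

Some restriction on the dimension is also necessary. The ball of radius $\sigma_0$ has an $(r/\sqrt{\kappa_1})$-net with at most $(3\sqrt{\kappa_1}\sigma_0/r)^n$ points. By (b.1) below, the best point of this net is within $r$ of $\theta^*$. If $D/\bar d$ exceeds the size of the net, time $3D$ suffices.

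Condition (5) implies $D<2^n\bar d$. Thus Theorem 1 does not cover delays longer than the dither period of [1], nor the one- and two-dimensional examples given there.

## 6. Conclusion

Under (4)–(6), each reduction of the error by a constant factor costs order $\mathcal K$ delays and order $n\mathcal K$ sampling intervals, for every deterministic controller. If (13) also holds and $q_2\asymp L_1$ or $q_2\ge\kappa_1^2L_1$, a predictor can gain at most a constant factor. We have not determined the optimal time when (5) fails, the dependence on $\bar d$ for randomized controllers, or the exact rate of (11) for intermediate $q_2$.

## Appendix A. Proof of Theorem 1

Fix a nonincreasing $u\in C^\infty(\mathbb R)$ with $u=1$ on $(-\infty,\frac14]$ and $u=0$ on $[\frac12,\infty)$. Let $T\ge4$ be even and let $T^{-1/2}\le\beta\le1$. Both parameters are chosen in A.3.

### A.1. A chain that reveals one coordinate at a time

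**Lemma 1.** *There are an absolute constant $C_1\ge1$ and a function $F\in C^\infty(\mathbb R^T)$ with the following properties.*

*(a) $|\nabla F|\le C_1\beta\sqrt T$, $\ |\nabla^2F|\le C_1/\beta$, and $F(\mathbf 1)\le0$.*

*(b) If $F(\xi)>0$, then $\nabla F(\xi)^\top(\xi-\mathbf 1)\ge\frac14$.*

*(c) If $1\le j\le T$ and $|\xi_l|\le\beta/8$ for all $l\ge j$, then $F(\xi)=F(\xi_1,\dots,\xi_j,0,\dots,0)\ge\beta(T-j)$.*

*Proof.* Define
$$\varphi_j(\xi)=-\xi_j+\beta\sum_{l=j}^Tu(\xi_l),\qquad F_0=\max_{1\le j\le T}\varphi_j. \tag{a.1}$$
With $u\equiv1$, this would be a function of the type used in [15]. Here the offset counts only the coordinates that are still small.

Call $j$ *active* at $\zeta$ if $\varphi_j(\zeta)=F_0(\zeta)$. Let $b=1+\max|u'|+\max|u''|$. The entries of $\nabla\varphi_j$ lie in $[-b,0]$ and sum to at most $-1$. Also $|\nabla\varphi_j|\le b\beta\sqrt T$ and $|\nabla^2\varphi_j|\le b$.

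Put $\lambda=\beta/(32b)$. Then $\psi=F_0+|\cdot|^2/(2\lambda)$ is strongly convex with modulus $1/(2\lambda)$, so its convex conjugate $\psi^*$ has a $2\lambda$-Lipschitz gradient. Let
$$F_1(\xi)=\min_\zeta\Big\{F_0(\zeta)+\frac{|\zeta-\xi|^2}{2\lambda}\Big\}=\frac{|\xi|^2}{2\lambda}-\psi^*(\xi/\lambda).$$
The minimizer is $\zeta=\nabla\psi^*(\xi/\lambda)$, and $\nabla F_1(\xi)=(\xi-\zeta)/\lambda$ is $(3/\lambda)$-Lipschitz. By optimality, $\nabla F_1(\xi)$ is a convex combination of the vectors $\nabla\varphi_j(\zeta)$ with $j$ active at $\zeta$. In particular, $|\zeta-\xi|_\infty\le\lambda b=\beta/32$. Also $F_0(\zeta)\le F_1(\xi)\le F_0(\xi)$.

Let $F$ be the convolution of $F_1$ with a smooth probability density supported in the ball of radius $\beta/32$. Write $\mathcal C(\xi)=\{\zeta:|\zeta-\xi|_\infty\le\beta/16\}$. We have two facts:

- $F(\xi)$ lies between the minimum and the maximum of $F_0$ on $\mathcal C(\xi)$.
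- $\nabla F(\xi)$ lies in the closed convex hull of the vectors $\nabla\varphi_j(\zeta)$ with $\zeta\in\mathcal C(\xi)$ and $j$ active at $\zeta$.

(a) The derivative bounds hold with $C_1=96b$. If $\min_l\xi_l>\frac58$, then $F_0(\zeta)=-\min_l\zeta_l<0$ on $\mathcal C(\xi)$, so $F(\xi)<0$. This applies to $\xi=\mathbf 1$.

(b) We first show that an index $j$ active at $\zeta$ satisfies $\zeta_j\le\max\{\frac12,\min_l\zeta_l\}$. If all $\zeta_l\ge\frac12$, then $\varphi_j(\zeta)=-\zeta_j$ and the claim is clear. Otherwise, let $j_0$ be the first index with $\zeta_{j_0}<\frac12$. Whenever $\zeta_j\ge\frac12$,
$$\varphi_{j_0}(\zeta)>-\tfrac12+\beta\sum_{l=1}^Tu(\zeta_l)\ge\varphi_j(\zeta),$$
so $j$ is not active.

Now let $F(\xi)>0$, so that $\min_l\xi_l\le\frac58$. Let $j$ be active at some $\zeta\in\mathcal C(\xi)$. The $l$th entry of $\nabla\varphi_j(\zeta)$ can be nonzero only if $l=j$ or $\zeta_l<\frac12$. In both cases $\zeta_l\le\frac{11}{16}$, and hence $\xi_l\le\frac34$. The entries are nonpositive and sum to at most $-1$. Therefore $\nabla\varphi_j(\zeta)^\top(\xi-\mathbf 1)\ge\frac14$, and (b) follows by taking the convex hull.

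(c) For $\zeta\in\mathcal C(\xi)$ and $l\ge j$ we have $|\zeta_l|\le3\beta/16$, so $u(\zeta_l)=1$ and $u'(\zeta_l)=0$. For $l>j$,
$$\varphi_l(\zeta)-\varphi_j(\zeta)\le\tfrac38\beta-\beta<0,$$
so $l$ is not active. Thus $\partial_lF=0$ for all $l>j$ throughout the convex set described in (c), which gives the equality. The inequality follows from $\varphi_j(\zeta)\ge\beta(T-j+1)-3\beta/16$. ∎

### A.2. One stage

Let $U=[v_1,\dots,v_T]\in\mathbb R^{n\times T}$ have orthonormal columns. Put
$$z^*=\frac{U\mathbf 1}{\sqrt T},\qquad \rho=\frac1{4C_1},\qquad \alpha=\frac{\beta}{32\sqrt T},$$
so that $|z^*|=1$. For $z\in\mathbb R^n$ define
$$G(z)=\frac{F(\sqrt T\,U^\top z)}{\beta T},\qquad Q(z)=|z-z^*|^2-25,\qquad \chi(z)=u(|z|/8),$$
$$\Psi=(1-u(G))\,G+u(G)\,Q,\qquad \Phi=\chi\,(\Psi-5C_1)+(1-\chi)\,|z|^2. \tag{a.2}$$
For $0\le j\le T/2$, let $G^j$ be $G$ with $v_{j+1},\dots,v_T$ replaced by zero, and put
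$$\Phi^j=\chi\,(G^j-5C_1)+(1-\chi)|z|^2 .$$

**Lemma 2.** *The function $\Phi$ is smooth, and there is an absolute constant $C_2\ge2$ such that the following hold.*

*(a) $\Phi=|z|^2$ for $|z|\ge4$, and $\Phi=|z-z^*|^2-25-5C_1$ for $|z-z^*|\le\rho$. Everywhere, $|\nabla^2\Phi|\le C_2/\beta^2$.*

*(b) Let $U^\top(z^\circ-z^*)=0$ and $|z^\circ-z^*|\le\rho/2$. For $|z-z^*|\ge\rho$,*
$$\nabla\Phi(z)^\top(z-z^\circ)\ge\frac{|z-z^\circ|^2}{C_2\beta T},\qquad |\nabla\Phi(z)|\le C_2|z-z^\circ| .$$

*(c) If $1\le j\le T/2$ and $|v_l^\top z|\le\alpha|z|$ for all $l\ge j$, then $\Phi(z)=\Phi^j(z)$ and $|z-z^*|>\rho$.*

*Proof.* (a) Lemma 1(a) gives
$$|\nabla G|\le C_1,\qquad |\nabla^2G|\le C_1/\beta^2,\qquad G(z)\le C_1|z-z^*|. \tag{a.3}$$
We have $\chi=1$ for $|z|\le2$ and $\chi=0$ for $|z|\ge4$. Also $G\le\frac14$ for $|z-z^*|\le\rho$. This proves the two identities.

On $|z|\le4$ we have $G\le5C_1$ and $Q\le0$, so $\Psi\le5C_1$. The functions $u(s)$ and $(1-u(s))s$ are bounded on $s\le5C_1$, as are their first two derivatives. The same is true of $Q$ and $\chi$ on $|z|\le4$. By the chain rule and (a.3), $|\nabla\Phi|$ and $\beta^2|\nabla^2\Phi|$ are bounded on this ball by an absolute constant. Outside it, $|\nabla^2\Phi|=2$.

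(b) Note that $|z^\circ|\le\frac98$. If $|z|\ge4$, then $\nabla\Phi=2z$, $\ |2z|\le3|z-z^\circ|$, and
$$2z^\top(z-z^\circ)=|z-z^\circ|^2+|z|^2-|z^\circ|^2\ge|z-z^\circ|^2 .$$
If $|z|\le4$, then $\nabla\Phi=w_1\nabla G+w_2\nabla Q+w_3z$, where
$$w_1=\chi\big[1-u(G)-u'(G)(G-Q)\big],\qquad w_2=\chi\,u(G),$$
$$w_3=2(1-\chi)-\frac{u'(|z|/8)}{8|z|}\big(|z|^2+5C_1-\Psi\big).$$
Here $w_3=0$ for $|z|\le2$, and $w_1=0$ for $G\le\frac14$. The terms containing $u'$ contribute nonnegatively. Hence the weights are nonnegative and their sum is at least $1$.

The inner products of the three vectors with $z-z^\circ$ satisfy:

- $\nabla G^\top(z-z^\circ)\ge1/(4\beta T)$ if $G>0$, by Lemma 1(b) and $\sqrt T\,U^\top z^\circ=\mathbf 1$;
- $\nabla Q^\top(z-z^\circ)\ge|z-z^*|^2\ge\rho^2$;
- $z^\top(z-z^\circ)\ge1$ if $|z|\ge2$.

Since $\beta T\ge1$, it follows that $\nabla\Phi^\top(z-z^\circ)\ge\rho^2/(\beta T)$. In this region $\rho/2\le|z-z^\circ|\le6$ and $|\nabla\Phi|$ is bounded, so both inequalities follow.

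(c) The claim is clear for $|z|\ge4$. Otherwise $\sqrt T\,|v_l^\top z|\le\beta/8$ for $l\ge j$, and Lemma 1(c) gives $G(z)=G^j(z)\ge\frac12$. Thus $\Psi(z)=G^j(z)$, and $|z-z^*|\ge2\rho$ by (a.3). ∎

### A.3. Nested stages

Let $c=C_2^{-2}$. Let $T$ be the largest even integer not exceeding $c^2\mathcal K$, and put $\beta=\min\{1,c\kappa_1/T\}$. For large $C_*$, we have $T\ge4$ and $T\asymp\mathcal K$. Since $T\le c^2\kappa_1^2$, we have $\beta\ge T^{-1/2}$. From (2),
$$\beta T\le c\kappa_1,\qquad \frac T\beta=\max\Big\{T,\frac{T^2}{c\kappa_1}\Big\}\le c\kappa_2,\qquad \frac T{\beta^2}=\max\Big\{T,\frac{T^3}{c^2\kappa_1^2}\Big\}\le\frac{\mathcal K^3}{\kappa_1^2}. \tag{a.4}$$

Put $s_i=\frac12\sigma_0(\rho/4)^i$, and let $I$ be the largest integer with $s_I\ge r$. For large $C_*$, conditions (4)–(5) give $I\ge1$, $\ I\asymp\ln(\sigma_0/r)$ and $IT\le n/4$.

Take any orthonormal vectors $v_{i,l}$, with $0\le i<I$ and $1\le l\le T$. Let $\Phi_i$, $\Phi_i^j$ and $z_i^*$ be built from $v_{i,1},\dots,v_{i,T}$ as in A.2. Starting from $\vartheta_0=0$ and $f_0(x)=|x|^2$, define
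$$\vartheta_{i+1}=\vartheta_i+s_iz_i^*,\qquad f_{i+1}(x)=f_i(x)+s_i^2\big(\Phi_i(z)-|z|^2\big),\qquad z=\frac{x-\vartheta_i}{s_i}. \tag{a.5}$$
Put $f=f_I$ and $\theta^*=\vartheta_I$.

The term added at stage $i$ is supported in the ball $B_i=\{|x-\vartheta_i|\le4s_i\}$. In the coordinate $z$ of stage $i$, the next ball is $B_{i+1}=\{|z-z_i^*|\le\rho\}\subset B_i$. By Lemma 2(a) and induction, $f_i-|x-\vartheta_i|^2$ is constant on $B_i$, and this constant does not depend on the vectors.

Consequently, up to additive constants, $f=s_i^2\Phi_i(z)$ on $B_i\setminus B_{i+1}$ and $f=|x-\theta^*|^2$ on $B_I$. The formula for $i=0$ also holds outside $B_0$. The vector $\theta^*-\vartheta_{i+1}$ is orthogonal to every $v_{i,l}$, and
$$|\theta^*-\vartheta_{i+1}|\le2s_{i+1}=\rho s_i/2,\qquad |\theta^*|\le2s_0=\sigma_0. \tag{a.6}$$
Lemma 2 therefore applies with $z^\circ=(\theta^*-\vartheta_i)/s_i$. For all $x$, it gives
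$$\nabla f(x)^\top(x-\theta^*)\ge\frac{|x-\theta^*|^2}{C_2\beta T},\qquad |\nabla f(x)|\le C_2|x-\theta^*|,\qquad |\nabla^2f(x)|\le\frac{C_2}{\beta^2}.$$

Set
$$q=-C_2\beta T\mu\,\big(f-f(\theta^*)\big).$$
By (a.4), this map satisfies Assumption 1 and the first two bounds of Assumption 2. Its Hessian is constant within distance $4r$ of $\theta^*$ and varies by at most $2q_2$ elsewhere. The third bound follows from $r\ge q_2/L_2$.

Thus $q$ is admissible for every choice of the vectors. The affine relation between $q$ and $f$ does not depend on this choice, so we may regard the controller as measuring $f$.

Let $f^{i,j}$ be $f_{i+1}$ with $\Phi_i$ replaced by $\Phi_i^j$. It involves only the earlier stages and $v_{i,1},\dots,v_{i,j}$. Suppose that $1\le j\le T/2$ and that
$$|v_{i,l}^\top(x-\vartheta_i)|\le\alpha|x-\vartheta_i| \tag{a.7}$$
for all $l\ge j$. Then $x\notin B_{i+1}$ by Lemma 2(c). That lemma and (a.6) give
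$$f(x)=f^{i,j}(x),\qquad |x-\theta^*|\ge2s_{i+1}\ge2r. \tag{a.8}$$

### A.4. Choice of the vectors

Put $N=\lfloor D/\bar d\rfloor$, $\ x_m=\theta(m\bar d)$ and $\hat x_m=\hat\theta(m\bar d)$. By (3) and causality, $x_m$ and $\hat x_m$ are determined by the seed, if any, and the values $f(x_{m'})$ with $m'\le m-N-1$.

*Proof of (i).* Let $n_0=\lfloor n/4\rfloor$ and $\ell=n_0+N$. Divide the indices $0\le m<\ell IT/2$ into consecutive batches of length $\ell$. Label the batches in lexicographic order by $(i,j)$, with $0\le i<I$ and $1\le j\le T/2$. We simulate the controller and choose the vectors as we go. In batch $(i,j)$:

1. Answer the first $n_0$ queries $x_m$ with $f^{i,j-1}(x_m)$. This uses only vectors already chosen. It determines $x_m$ and $\hat x_m$ for the whole batch.
2. Choose a unit vector $v_{i,j}$ orthogonal to all earlier vectors and to $x_m-\vartheta_i$ for those $n_0$ queries. Require it to satisfy (a.7) at every $x_m$ and $\hat x_m$ generated so far in stage $i$.
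3. Answer the remaining $N$ queries with $f^{i,j}(x_m)$.

After batch $(i,T/2)$, choose the unit vectors $v_{i,l}$ with $l>T/2$ one at a time. Each must be orthogonal to the earlier vectors and satisfy (a.7) at all points of stage $i$.

These choices are possible. Each vector is sought in a subspace of dimension $d\ge n-IT-n_0\ge n/2$, and it must satisfy (a.7) at no more than $\ell T$ points. For a uniform unit vector $v$ in a $d$-dimensional subspace and any fixed $w$, the spherical cap estimate [20, Lemma 2.2] gives
$$\Pr\big(|v^\top w|>\alpha|w|\big)\le2e^{-d\alpha^2/2}.$$
A random choice therefore fails with probability at most $\pi_0=2\ell T\exp(-n\beta^2/(4096T))$. We have $\ell\le n+D/\bar d$ and $IT\le n/4$. By (5) and (a.4), for large $C_*$,
$$IT\pi_0\le\tfrac18\,(n+D/\bar d)^{\,3-C_*/4096}\le\tfrac12. \tag{a.9}$$
In particular $\pi_0<1$, so a suitable vector exists.

Once all vectors are chosen, every point of batch $(i,j)$ satisfies (a.7) for all $l\ge j$. Hence it satisfies (a.8). At the first $n_0$ queries of the batch we also have $f^{i,j}=f^{i,j-1}$, by the orthogonality in step 2.

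All answers are therefore true values of $f$. By induction on $m$, the simulation coincides with the actual closed loop for $q$. By (a.8), $|\tilde\theta(t_1)|\ge2r$ at
$$t_1=(\ell IT/2-1)\bar d\ge\ell\bar d\,IT/4 .$$
For large $C_*$ we have $n\ge16$, so $\ell\bar d\ge D+n\bar d/8$. Together with $IT\asymp\mathcal K\ln(\sigma_0/r)$, this proves (i).

*Proof of (ii).* Fix the seed and repeat the simulation with $n_0=0$ and $\ell=N\ge1$. Draw each vector uniformly from the unit sphere orthogonal to the earlier vectors. The law of the vectors does not depend on the seed.

By (a.9), all required instances of (a.7) hold with probability at least $\frac12$. On that event, the argument above gives $|\tilde\theta(t_2)|\ge2r$ at $t_2=(NIT/2-1)\bar d\ge DIT/8$. By Fubini's theorem, some fixed choice of vectors gives this inequality with probability at least $\frac12$ over the seed. ∎

## Appendix B. Proof of Theorem 2

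In Appendices B and C we move the origin to $\theta^*$ and put $f=q(\theta^*)-q$. Integrating Assumptions 1–2 along rays gives
$$\tfrac\mu2|x|^2\le f(x)\le\tfrac{L_1}2|x|^2. \tag{b.1}$$

*Gradient controller.* Expanding the square gives $|x-\mu L_1^{-2}\nabla f(x)|^2\le(1-\kappa_1^{-2})|x|^2$. By (7),
$$|x^+|\le\Big(1-\frac1{2\kappa_1^2}\Big)|x|+\frac{\mu\bar e}{L_1^2}.$$
After $m$ steps, $|x|\le\sigma_0e^{-m/(2\kappa_1^2)}+r/5$. Each step takes time $D+4n\bar d$, which gives the first bound.

*Momentum controller.* Let $V=f(x)+\frac{L_1}2|z|^2$. Initially $V\le L_1\sigma_0^2$. We show that, whenever $V\le L_1\sigma_0^2$,
$$V^+\le(1-\gamma/2)V+\gamma L_1r^2/8. \tag{b.2}$$
Since $r\le\sigma_0$, this also preserves the bound on $V$.

By (b.1), $|x-z|\le4\sqrt{\kappa_2}\,\sigma_0$. The grid point with $l=p$ is therefore within $r/(4\sqrt{\kappa_2})$ of $z$. The selected point satisfies $f(w)\le f(w')+2\nu^*$ for every evaluated point $w'$, including $w'=x$.

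Write $g=\nabla f(w)$ and $\Sigma=|w|^2+|z|^2$. If $w$ has index $l<p$, comparison with $w'=w+\eta(z-w)$ gives
$$g^\top(w-z)\le2\nu^*/\eta+q_2\eta|w-z|^2/2 .$$
If $l=p$, comparison with $w'=z$ gives $g^\top(w-z)\le2\nu^*+\mu r^2/32$. If $w=z$, the left side is zero. By (6), in every case
$$g^\top(w-z)\le\mu\Sigma/8+\mu r^2/25. \tag{b.3}$$

Let $\tilde g=-\hat g(w)=g+e$, where $|e|\le\bar e$. Let $\bar z=(1-\gamma)z+\gamma w$. Then $|\bar z|^2\le(1-\gamma)|z|^2+\gamma|w|^2$ and $|e^\top\bar z|\le\mu\Sigma/8+2\bar e^2/\mu$. Assumption 1 and (b.3) give
$$\tilde g^\top\bar z=g^\top w-(1-\gamma)g^\top(w-z)+e^\top\bar z\ \ge\ \mu|w|^2-\tfrac\mu4\Sigma-\tfrac3{50}\mu r^2 .$$
The two updates in (9) satisfy
$$f(x^+)\le f(w)-\frac{|\tilde g|^2}{4q_2}+\frac{\bar e^2}{q_2},\qquad \frac{L_1}2|z^+|^2=\frac{L_1}2|\bar z|^2-\gamma\kappa_1\,\tilde g^\top\bar z+\frac{|\tilde g|^2}{8q_2}.$$
Adding them yields
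$$V^+\le f(w)+\frac{L_1}2|z|^2-\frac{\gamma L_1}4\Sigma+\frac3{50}\gamma L_1r^2+\frac{\bar e^2}{q_2}.$$
By (b.1) and $f(w)\le f(x)+2\nu^*$, the first three terms total at most $(1-\gamma/2)V+2\nu^*$. Since $\gamma\kappa_1\ge1/(2\kappa_2)$, we have $2\nu^*+\bar e^2/q_2\le\frac3{100}\gamma L_1r^2$. This proves (b.2).

After $m$ steps, $|z|^2\le2\sigma_0^2e^{-\gamma m/2}+r^2/2$. This is at most $r^2$ once $m\ge(4/\gamma)\ln(2\sigma_0/r)$. Each step uses one batch of $p+2$ points and one of $2n$ points, which gives the second bound.

*Proof of (10).* The lower bound is Theorem 1(i). If $\mathcal K=\kappa_1^2$, the gradient controller gives the upper bound. Otherwise $\kappa_2=\mathcal K^2/\kappa_1\le\mathcal K^3/\kappa_1^2$. Then (5) implies $\kappa_2\le n$ and $p=O(n)$, so the momentum controller gives the upper bound. ∎

## Appendix C. Proof of Theorem 3

Let $t_m=D+m\varepsilon$ and $W=2nkY/a$. Since $\mathcal K_0\ge\kappa_1$, condition (13) implies
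$$D\ge\varepsilon,\qquad 9L_1\sigma_0W\varepsilon\le\frac{\mu r^2}{400n\kappa_2},\qquad W\varepsilon\le\frac r4. \tag{c.1}$$
Because $M(t-D)=0$ on $[D,D+\bar d)$, we may regard (11) as running from time $D$. Let $z=\tilde\theta$ on $[0,D]$. For $t\ge D$, let $z$ interpolate the values $\tilde\theta(t_m)$ linearly. Put $v=\dot z$ and $z_D=z(t-D)$.

We prove by induction that $|\tilde\theta|\le2\sigma_0$ and $|\dot{\tilde\theta}|\le W$ on $[0,t_m]$. This is clear for $m=0$. Assume it for $m$.

Since $D\ge\varepsilon$, the measurements used on $[t_m,t_{m+1}]$ come from points within $3\sigma_0$ of $\theta^*$. Thus $|y|\le Y$ and $|\dot{\tilde\theta}|\le W$ on this interval. It follows that $|\tilde\theta-z|\le W\varepsilon$ up to time $t_{m+1}$. For $s,t\in[t_m,t_{m+1}]$ with $M(s-D)\ne0$,
$$|\tilde\theta(s-h(s))-z(t-D)|\le W(\varepsilon+\bar d)+W\varepsilon\le3W\varepsilon .$$

The map is $3L_1\sigma_0$-Lipschitz within distance $3\sigma_0$ of $\theta^*$. By (12), the average of $M(s-D)y(s)$ over the period is therefore a central-difference estimate at $z(t-D)$. By (6) and (c.1), each value in this estimate has error at most $\bar\nu$. Hence (7) gives, almost everywhere on $[D,t_{m+1}]$,
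$$v=-k\big(\nabla f(z_D)+e\big),\qquad |e|\le\bar e. \tag{c.2}$$

Let $E=\int_{t-D}^t|v(s)|^2ds$. Then $|z-z_D|^2\le DE$ and $2|z-z_D||v|\le E+D|v|^2$. Consider
$$V=|z|^2+\lambda f(z)+2\int_{t-D}^t(s-t+2D)|v(s)|^2ds,$$
where $\lambda=0$ if $\mathcal K_0=\kappa_1^2$, and $\lambda=1/(2q_2)$ otherwise. Assumption 1, (c.2) and Young's inequality give
$$\dot V\le-\tfrac32k\mu|z_D|^2+\frac{2k\bar e^2}\mu-E+5D|v|^2+\lambda\nabla f(z)^\top v .$$

In the first case $kD=\mu/(20L_1^2)$, so
$$5D|v|^2\le10Dk^2\big(L_1^2|z_D|^2+\bar e^2\big)\le\tfrac12k\mu|z_D|^2+\frac{k\bar e^2}{2\mu}.$$
In the second case $\lambda=10kD$. Using $\nabla f(z_D)=-v/k-e$ and the Hessian bound,
$$\lambda\nabla f(z)^\top v\le\lambda\Big(-\frac{3|v|^2}{4k}+k\bar e^2+q_2|z-z_D||v|\Big)\le-7D|v|^2+\frac E4+\frac{k\bar e^2}{2\mu}.$$
In both cases,
$$\dot V\le-k\mu|z_D|^2-\tfrac34E+\frac{5k\bar e^2}{2\mu}.$$

By (b.1), $V\le\frac54|z|^2+4DE\le\frac52|z_D|^2+\frac{13}2DE$. Since $k\mu D\le\frac1{20}$ and $\delta=k\mu/5$, we obtain $\dot V\le-2\delta V+5k\bar e^2/(2\mu)$. Also $V(D)\le\frac54\sigma_0^2$. Therefore
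$$|z(t)|^2\le\tfrac54\sigma_0^2e^{-2\delta(t-D)}+\frac{r^2}{16}.$$
Together with $|\tilde\theta-z|\le r/4$, this gives (14) on $[D,t_{m+1}]$. In particular $|\tilde\theta|\le2\sigma_0$ there, which completes the induction. ∎
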